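# Cluster Sizes and the Price of Batching in Coarse Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse ranking in multi-armed bandits asks for a partition of $n$ arms into ordered clusters of given sizes. With a fixed budget and $R$ rounds of pulls, the best known error exponent loses a factor of about $n^{1/R}$, whatever the sizes are. We show that the optimal loss depends polynomially on the sizes, and that intermediate sizes lose more than either top-$m$ identification or sorting. For $k$ clusters of size $s$, three rounds lose $\min\{n^{1/3},(n\min\{k,s\})^{1/4}\}$. For $k=s$, three, four and five rounds lose $n^{1/3}$, $n^{1/5}$ and $n^{1/7}$. These bounds are tight up to logarithmic factors. Reducing the loss to $\rho$ takes $\log_\varphi\log_\rho n$ rounds, where $\varphi$ is the golden ratio, plus an excess of order $\log\log_\rho\min\{k,s\}$.

## 1 Introduction

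We consider *coarse ranking* in multi-armed bandits. There are $n$ arms, and a pull of arm $i$ returns an independent sample from an unknown distribution on $[0,1]$ with mean $\theta_i$. A boundary vector $\mathbf m=(m_0,\dots,m_k)$, with $0=m_0<\dots<m_k=n$ and $k\ge2$, cuts the ranking of the means into $k$ clusters. The $j$-th cluster holds the ranks $m_{j-1}+1,\dots,m_j$, and the learner must name the cluster of every arm. Two clusters give top-$m$ identification, and $n$ clusters give sorting. Grading on a curve lies in between.

In the *batched* model the pulls are made in $R$ rounds, and the outcomes of a round are seen only when it ends. Karpov and Zhang [12] gave an algorithm, SRank, whose error exponent is within a factor $O(Rn^{1/R})$ of the inverse instance complexity for every $\mathbf m$. Their lower bound concerns only $\mathbf m=(0,1,n)$, and only constant error probability.

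This raises a question: *which cluster sizes suffer most from batching?* One might guess that the sizes do not matter, or that the worst case is one of the two extremes. For the error exponent, both guesses are wrong.

**Our Contributions.** We measure difficulty as in [12].

**Definition 1** (Instance Complexity). For $x\in\mathbb R^n$, cluster the coordinates according to $\mathbf m$. Let $\Delta_i(x)$ be the distance from $x_i$ to the nearest coordinate in another cluster, and let $H^{\langle\mathbf m\rangle}(x)=\sum_i\Delta_i(x)^{-2}$.

**Definition 2** (Price of $R$ Rounds). Consider algorithms that are given $T$ and $H$, and make at most $T$ pulls in at most $R$ rounds of adaptively chosen sizes. The price $\rho_R(\mathbf m)$ is the infimum of all $\rho$ for which some such algorithm satisfies
$$\liminf_{T\to\infty}\frac1T\ln\frac1{\Pr[\text{error}]}\ge\frac1{\rho H}$$
for every $H$ and every instance with $H^{\langle\mathbf m\rangle}(\theta)\le H$.

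Revealing $H$ only strengthens our lower bounds. Our algorithm can do without it at the cost of a factor $O(\log^2H^{\langle\mathbf m\rangle}(\theta))$ (Appendix B.3). Theorem 2 of [12] gives $\rho_R(\mathbf m)\le256Rn^{1/R}$, which to our knowledge is the best published bound.

We study $k$ clusters of equal size $s=n/k$, and write $\rho_R(k,s)$ for the price and $h=\min\{k,s\}$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Let $G_1=1$, $G_2=2$ and $G_{t+2}=2G_t+1$, so that $G=1,2,3,5,7,11,\dots$. We prove the following.

1. For three rounds and all $k,s$,
$$\rho_3(k,s)=\tilde\Theta\big(\min\{n^{1/3},(nh)^{1/4}\}\big).$$
When $h\ge n^{1/3}$, SRank is optimal and no boundary vector is harder, up to constant factors. Best arm identification and sorting cost only $\tilde O(n^{1/4})$.

2. For every fixed $R$ and all $s\le n^{1/F_{R+1}}$,
$$\rho_R(k,s)=\tilde\Theta\big((ns^{F_R-1})^{1/(F_{R+2}-1)}\big).$$

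3. For every fixed $R$, $\rho_R(\sqrt n,\sqrt n)=\Omega(n^{1/G_R})$. For $R\ge3$ this is polynomially above the price of sorting. For $R\le5$ it is tight, and is the largest price over all $k,s$, up to logarithmic factors.

4. Let $\mathrm{polylog}\,n\le\rho\le n$ and $\Lambda=\log(1+\log_\rho h)$. The least $R$ with $\rho_R(k,s)\le\rho$ is
$$\log_\varphi\log_\rho n+\Theta(\Lambda)\pm O(1).$$

The dependence on the sizes has a simple source. If one arm just above a boundary is overestimated, a whole group of arms below it looks easier than it is. With few boundaries, the learner knows which groups are exposed to such an error and can sample them in advance. With small clusters, the groups are small. With many large clusters, neither protection is available.

Our upper bounds concern the exponent only: the error bound has a prefactor $R3^n$. We make no claim about running time.

**Related Work.** Katariya et al. [13] studied fully adaptive coarse ranking, and Heckel et al. [9] studied its pairwise comparison version. SRank builds on successive accepts and rejects [3], and the lower bound of [12] comes from collaborative learning [16].

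Fixed budget exponents for best arm identification are studied in [1, 4, 5, 15], and Imbens et al. [10] analyze them for batched elimination designs. Batch complexity under fixed confidence is studied in [11, 17]. None of these works determines how the price of batching varies with $\mathbf m$.

We borrow several ideas. Sampling in inverse proportion to rank comes from successive rejects [1]. A change of measure whose reference means vary from batch to batch is due to Komiyama et al. [15]. Our hard instances embed the multi-bandit problem of Gabillon et al. [6].

**Notations.** Unmarked logarithms have base 2, and $\tilde O,\tilde\Theta$ hide powers of $\log n$. Table 1 lists the recurring symbols.

| Symbol | Meaning |
|---|---|
| $k,\ s,\ h$ | number of clusters, cluster size, $\min\{k,s\}$ |
| $x_{[\ell]}$ | the $\ell$-th largest coordinate of $x$ |
| $b$ | a boundary, that is, one of $s,2s,\dots,n-s$ |
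| $t$ | number of rounds remaining; round $R$ is first and round 1 is last |
| $x^t$ | estimate held when $t$ rounds remain |
| $p_t(i),\ \beta_t(b)$ | weights of arm $i$ and boundary $b$ in round $t$ |

Table 1: Notation

## 2 The Constant Round Case

Our algorithm, LRank, is given in Algorithm 1. Rank the arms by $x^t$, breaking ties by index. For an arm $i$ of rank $\ell$, measure its distance from a boundary $b$ in value, in rank and in clusters by
$$g_t(i,b)=\max\{|x^t_i-x^t_{[b]}|,|x^t_i-x^t_{[b+1]}|\},$$
$$u_t(i,b)=\max\{\ell-b,\ b+1-\ell\},\qquad\tau_t(i,b)=\lceil u_t(i,b)/s\rceil.$$
Then $\Delta_i(x^t)=\min_bg_t(i,b)$, and the minimum is attained at a boundary with $\tau_t(i,b)=1$.

LRank never eliminates an arm. It gives weight to arms that are close to a boundary, and to arms whose estimates have just moved. It also credits this weight to nearby boundaries. Each boundary spends its credit on the arms that are close to it in rank, even if they look far away in value. The normalizer $W\ge2$ is specified in Claim 2.

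---

**Algorithm 1:** LRank$(k,s,T,H,R,q)$, with a parameter $q>1$

1. Set $p_R(i)=1/n$, $\beta_R(b)=1/k$ and $T'=T/(2RW)$.
2. For $t=R-1,\dots,0$, execute Lines 3–8.
3. Pull each arm $i$ for $\lceil T'p_{t+1}(i)\rceil$ times. Let $\hat\theta^{t+1}_i$ be $\sqrt H$ times the average of these pulls.
4. Let $x^t$ be the lexicographically first $x\in[0,\sqrt H]^n$ with $H^{\langle\mathbf m\rangle}(x)\le1$ and $\sum_ip_r(i)(x_i-\hat\theta^r_i)^2\le\frac1{4q}$ for all $r>t$. Abort if there is none.
5. Set $\xi_t(i)=q\,p_{t+2}(i)(x^{t+1}_i-x^t_i)^2$, or $\xi_t(i)=0$ if $t=R-1$.
6. Set $\omega_t(i,b)=\dfrac{2\tau_t(i,b)}{g_t(i,b)^2}+\dfrac{\xi_t(i)}{\min\{\tau_t(i,b),\tau_{t+1}(i,b)\}}$, omitting the second term if $t=R-1$.
7. Set $\beta_t(b)=\beta_{t+1}(b)+\sum_i\omega_t(i,b)$.
8. Set $p_t(i)=\frac1n+\sum_b\big(\omega_t(i,b)+\beta_t(b)/u_t(i,b)\big)$.
9. Return the clustering of $x^0$.

---

**Theorem 1.** *For every fixed $R$ and all $k,s$:*

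*(a) $\rho_R(k,s)=\tilde O\big((ns^{F_R-1})^{1/(F_{R+2}-1)}\big)$;*

*(b) $\rho_3(k,s)=\tilde O(\min\{n^{1/3},(nh)^{1/4}\})$;*

*(c) $\rho_4(k,s)=\tilde O(n^{1/5})$ and $\rho_5(k,s)=\tilde O(n^{1/7})$.*

We first develop tools that hold for every $R$. Line 4 and the triangle inequality give
$$q\sum_ip_{t+1}(i)(x_i^t-x_i^r)^2\le1\quad(r\le t<R),\qquad\text{and so}\qquad\sum_i\xi_t(i)\le1.\tag{1}$$
The next two claims are proved in Appendix B.

**Claim 2.** *We have $\sum_ip_t(i)\le W$ for some $W=O(R\log^2(2n))$. For $t<R$ and all $i,b$,*
$$p_t(i)\ge\xi_t(i),\qquad p_t(i)\ge\frac{\tau_t(i,b)^2}{g_t(i,b)^2},\qquad W\ge\beta_t(b)\ge\frac{u_t(i,b)\tau_t(i,b)}{g_t(i,b)^2}.$$

Call $q$ *safe* if every run that does not abort ends with $q\,p_1(i)\Delta_i(x^0)^2>4$ for all $i$.

**Claim 3.** *Let $q$ be safe and $T\ge2Rn$. Except with probability $R3^n\exp(-T/(8RWqH))$, LRank returns no wrong clustering, and it does not abort if $H^{\langle\mathbf m\rangle}(\theta)\le H$. Hence $\rho_R(k,s)\le8RWq$.*

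Now fix a run that violates safety. We will trace its undersampled arm back through the rounds and find arms of smaller and smaller weight. Since no weight is below $1/n$, this bounds $q$. We work on a logarithmic scale:
$$a_t(i)=\log_q\frac q{p_t(i)},\qquad j_t(b)=\log_q\frac q{\beta_t(b)},\qquad\langle d\rangle=\log_q(qd^2),$$
$$N=\log_qn,\qquad\kappa=\log_qk,\qquad\sigma=\log_qs.$$

Write $X\succeq Y$ for $X\ge Y-O(\log_qW)$. We assume $q\ge W^{C_0}$, with an absolute constant $C_0\ge16$ so large that each error term in (2) and in Lemmas 4–6 is at most $0.01$. Claim 2 and the definitions give
$$a_t(i)\le1+N,\qquad\langle g_t(i,b)\rangle\ge a_t(i),\qquad1\preceq j_0(b)\le j_1(b)\le\dots\le1+\kappa.\tag{2}$$
If $d=|x_i^t-x_i^{t-1}|>0$, then Line 5 reads
$$a_{t+1}(i)=\langle d\rangle+\log_q\big(q/\xi_{t-1}(i)\big).\tag{3}$$

Call $(i,b)$ *critical at time $t$* if $a_t(i)\ge\langle g_{t-1}(i,b)\rangle+\frac12$. Since $\Delta_i(x^0)\ge1$, the violation of safety provides an *initial pair* with $a_1(i)\succeq\langle g_0(i,b)\rangle+1\ge2$. This pair is critical at time 1.

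**Lemma 4.** *Let $1\le t<R$ and $g_{t-1}(i,b)\le g_t(i,b)/2$. By (2), this holds whenever $(i,b)$ is critical at time $t$. Then some arm $i'$ has the following properties.*

*(i) $a_{t+1}(i')\succeq\langle g_t(i,b)\rangle+1$. Also, $a_{t+1}(i')\succeq\langle g_t(i',b')\rangle+1$ for every $b'$ with $g_t(i,b')\le g_t(i,b)$, so $(i',b')$ is critical at time $t+1$.*

*(ii) $a_{t+1}(i')\succeq a_t(i)+j_{t-1}(b)$.*

*(iii) If $\tau_t(i',b)=1$, then $a_{t+1}(i')\succeq\langle g_t(i',b)\rangle+j_{t-1}(b)$.*

*Proof.* Write $g=g_t(i,b)=|x^t_i-x^t_{[\ell]}|$ with $\ell\in\{b,b+1\}$. From $x^t$ to $x^{t-1}$, either arm $i$ or the $\ell$-th order statistic moves by at least $g/4$. In the first case take $i'=i$.

In the second case take an arm $i'$ whose move covers the interval between $x^t_{[\ell]}$ and $x^{t-1}_{[\ell]}$. Such an arm exists. If, say, $x^t_{[\ell]}>x^{t-1}_{[\ell]}$, then at least $\ell$ arms start at or above $x^t_{[\ell]}$, and at most $\ell-1$ end above $x^{t-1}_{[\ell]}$.

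In both cases $d=|x^t_{i'}-x^{t-1}_{i'}|$ satisfies $g\le4d$ and $|x^t_i-x^t_{i'}|\le5d$. Thus $g_t(i',b')\le9d$, and (i) follows from (1) and (3). Lines 6–7 give $\beta_{t-1}(b)\ge\xi_{t-1}(i')/\tau_t(i',b)$, which with (3) proves (iii).

For (ii), let $\tau'$ be the number of boundaries separating $i$ from $i'$ in $x^t$. Applying Claim 2 to the farthest of them from $i$ gives $\tau'\le5d\sqrt{p_t(i)}$. Likewise $\tau_t(i,b)\le4d\sqrt{p_t(i)}$. Therefore
$$\tau_t(i',b)\le(\tau_t(i,b)+\tau')^2\le81d^2p_t(i).$$
It follows that $\beta_{t-1}(b)\ge q\,p_{t+1}(i')/(81p_t(i))$, which is (ii). ∎

We iterate Lemma 4 in two ways. In the first, the boundary moves. From a critical pair $(i_t,b_t)$, let $i_{t+1}$ be the arm given by the lemma, and let $b_{t+1}$ minimize $g_t(i_t,\cdot)$ with $\tau_t(i_t,b_{t+1})=1$. The new pair is critical, and Line 8 gives $j_t(b_{t+1})\ge a_t(i_t)-\sigma$. So $\alpha_t=a_t(i_t)$ satisfies
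$$\alpha_{t+1}\succeq\alpha_t+1,\qquad\alpha_{t+2}\succeq\alpha_{t+1}+\alpha_t-\sigma.\tag{4}$$

In the second, we keep the boundary $b$ of the initial pair, and from now on we drop it from the notation. Let $\mu_t$ be the largest $a_t(i)$ such that $(i,b)$ is critical at time $t$. Then
$$\mu_{t+1}\succeq\mu_t+j_{t-1}.\tag{5}$$
This is strong when $b$ has little credit. When $b$ has much credit, we use the pulls that it buys.

**Definition 3** (Witness). For $r<t$ let $\operatorname{dist}(y)=\max\{|y-x^r_{[b]}|,|y-x^r_{[b+1]}|\}$. An arm $i$ is a *witness of type $(a,e,f)$ at time $t$ with base $r$* if

- $a_t(i)\ge a$;
- $a_t(i)\ge\langle\operatorname{dist}(y)\rangle+e$ for both $y=x^r_i$ and $y=x^{t-1}_i$;
- $\log_q(q/\xi_{t-1}(i))\ge f$.

The function $\operatorname{dist}$ is 1-Lipschitz, and $\operatorname{dist}(x^r_i)=g_r(i)$. In this section, the types of witnesses that we construct are stated up to $O(\log_qW)$ in each coordinate.

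**Lemma 5.** *A witness of type $(a,e,f)$ at time $t<R$, with $e\ge\frac12$ and base $r\ge t-4$, implies $\mu_{t+1}\succeq a+j_{t-1}$.*

*Proof.* By (2), $g_t(i)\ge q^{1/4}g_r(i)\ge16g_r(i)$. So there is a largest $t'\in(r,t]$ with $g_{t'-1}(i)\le g_{t'}(i)/2$. If $t'=t$, apply Lemma 4(ii). Otherwise $g_{t'}(i)\ge g_t(i)/8$, so Lemma 4(i) gives $\mu_{t'+1}\succeq a+1$, and (5) finishes the proof. ∎

**Lemma 6.** *Suppose there is a witness of type $(a,e,f)$ at time $t<R$ with base $r$. Put $\delta=a-j_t+j_r$ and $v=a-j_t+1$. Then one of the following holds, with all new witnesses at time $t+1$ and base $r$.*

*(A) $j_t\succeq j_r+e$.*

*(B) There is a witness of type $(\delta+f,f,a)$.*

*(C) There is a witness of type $(\delta+v,v,v)$. If $r=t-1$, there is also one of type $(2\delta,1,1)$.*

*Proof.* Let $i$ be the witness, $u=u_t(i)$ and $D=\sqrt{u/(2\beta_r)}$. Line 8 gives $\log_qu\ge a_t(i)-j_t$, and hence
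$$\langle D\rangle\succeq a_t(i)-j_t+j_r\ge\delta.$$
If $\operatorname{dist}(x^r_i)$ or $\operatorname{dist}(x^{t-1}_i)$ exceeds $D/4$, then (A) follows from Definition 3. Assume that both are at most $D/4$.

*Case 1: $\operatorname{dist}(x_i^t)\ge D/2$.* Then
$$|x^t_i-x^{t-1}_i|\ge\operatorname{dist}(x^t_i)/2\ge D/4\ge\operatorname{dist}(x^r_i).$$
By (3) and $\xi_t(i)\le p_t(i)$, the arm $i$ itself gives (B).

*Case 2: $\operatorname{dist}(x_i^t)<D/2$.* By symmetry, let $i$ have rank $b+u$ in $x^t$. Let $Z$ be the set of arms of rank at most $b+u$ in $x^t$ and at least $b+u/2$ in $x^r$. Then $|Z|\ge u/2$. For $z\in Z$, Claim 2 and the case assumption give
$$x^r_{[b]}-x^r_z=g_r(z)\ge D\sqrt{\tau_r(z)},\qquad x^t_z\ge x^t_i>x^r_{[b]}-D/2.$$
Thus $d_z=x_z^t-x_z^r\ge D\sqrt{\tau_r(z)}/2$. The interval $[x^r_z,x^t_z]$ contains $x^t_i$, so both of its ends have $\operatorname{dist}$ at most $2d_z$.

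By (1), some $z\in Z$ has $q\,p_{t+1}(z)d_z^2+\xi_t(z)\le4/u$. Since $1+\log_qu\ge v$, this arm has type $(\delta+v,v,v)$.

If $r=t-1$, then Lines 5–7 also give
$$\beta_r\ge\sum_{z\in Z}\frac{q\,p_{t+1}(z)d_z^2}{\tau_r(z)}\ge\frac{quD^2}8\min_{z\in Z}p_{t+1}(z).$$
The minimizer has $a_{t+1}(z)\succeq2\langle D\rangle$, and so by (1) it has type $(2\delta,1,1)$. ∎

*Proof of Theorem 1.* We show that an unsafe $q\ge W^{C_0}$ is at most $W^{O(1)}$ times the stated bound. Any larger $q$ is then safe, and Claim 3 applies.

Starting from $\alpha_1\succeq2$, (4) gives
$$1+N\ge\alpha_R\succeq F_{R+2}-\sigma(F_R-1).$$
This proves (a), and for $R=3$ it gives the bound $(ns)^{1/4}$.

For the rest, abbreviate the type $(a,1,f)$ to $(a,f)$. By Lemma 5 and (5), such a witness at time $t\le R$ with base at least $t-2$ gives
$$1+N\succeq a+j_{t-1}+\dots+j_{R-2},\tag{6}$$
where the sum of the $j$'s is empty if $t=R$. The initial arm has type $(2,1)$ at time 1, so
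$$1+N\succeq3+j_1+\dots+j_{R-2}.\tag{7}$$
For $R=3$ this gives the bound $n^{1/3}$. Since $j_2\le1+\kappa$, all remaining bounds follow from
$$1+N\succeq6-j_2,\quad6,\quad8\qquad\text{for }R=3,4,5\text{ respectively}.\tag{8}$$

*Advancing the base.* Let $i$ have type $(a,f)$ at time $t<R$ with base $t-2$. With base $t-1$ it has type $(a,e,f)$, where $e=a_t(i)-\langle g_{t-1}(i)\rangle$. Apply Lemma 6, now with $\delta=a-j_t+j_{t-1}$. Outcome (A) implies $\langle g_{t-1}(i)\rangle\succeq\delta$, and it splits into two cases.

- (A1) If $g_{t-1}(i)<2g_{t-2}(i)$, then $e\succeq1$, so $j_t\succeq j_{t-1}+1$.
- (A2) Otherwise, Lemma 4(i) gives a witness of type $(\delta+1,1)$ at time $t$ with base $t-1$.

*Times 1 and 2.* If $j_2\succeq2$, then (7) implies (8). We may therefore assume $j_2\le2$, and disregard the outcome $j_t\succeq j_{t-1}+1$ for $t=1,2$.

Lemma 6 at time 1 gives one of the first two types in the left column below. We advance the base at time 2. If (A2) occurs, we obtain the third type, and we apply Lemma 6 to it directly.

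| Type at time 2 | $\delta$ | Type at time 3 under (B) |
|---|---|---|
| $(4-j_1,\ 2)$ | $4-j_2$ | $(6-j_2,\ 4-j_1)$ |
| $(6-2j_1,\ 3-j_1)$ | $6-j_1-j_2$ | $(9-2j_1-j_2,\ 6-2j_1)$ |
| $(5-j_2,\ 1)$ | $5+j_1-2j_2$ | $(6+j_1-2j_2,\ 5-j_2)$ |

In every row $\delta\succeq4-j_2$. Outcome (C) thus gives type $(8-2j_2,1)$ at time 3, and (6) implies (8). So assume (B). For $R=3,4$, we obtain (8) by applying (6) at time 3 in the first row, and at time 2 in the other two rows.

*Five rounds.* By (7) we may assume $j_1+j_2+j_3\le5$, so $j_1\le5/3$. Let $(a,f)$ be the type in the right column, and put $A=a+j_2$. In each row,
$$A\succeq7-j_2\qquad\text{and}\qquad A+f\succeq8.$$
Advance the base at time 3, where $\delta=A-j_3$, and apply (6).

- Under (A1) or (A2), $1+N\succeq A+j_2+1\succeq8$.
- Under (B), $1+N\succeq A+f\succeq8$.
- Under (C), $1+N\succeq2A-j_3\succeq10-j_2\ge8$.

This proves (8). ∎

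The proof of (8) uses the equality of the cluster sizes only through Claim 2. For two clusters of any sizes, that claim holds with $\tau_t\equiv1$. Hence $\rho_3((0,m,n))=\tilde O(n^{1/4})$ for every $m$.

## 3 The Many Round Case

We now fix the price and count the rounds. The analysis has two phases. In the first, the credit of the boundary and the weights of the critical arms take turns shrinking as we go back in time. After $O(1+\Lambda)$ steps, a Fibonacci recursion takes over.

**Theorem 7.** *There is an absolute constant $C$ such that the following holds. If $\log^C(2n)\le\rho\le n$ and $\Lambda=\log(1+\log_\rho h)$, then $\rho_R(k,s)\le\rho$ for some*
$$R\le\log_\varphi\log_\rho n+O(1+\Lambda).$$

*Proof.* Let $q=\sqrt\rho$ and $\eta=1+\min\{\kappa,\sigma\}$. We only consider $R=O(\log\log n)$, so a large $C$ ensures $q\ge\max\{W^{C_0},8RW\}$. By Claim 3, it suffices to show that a run violating safety has
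$$R\le\log_\varphi(1+N)+O(\log2\eta).\tag{9}$$
We keep the error terms of $0.01$ explicit. Recall that $j_t\ge0.99$ and that $\mu_t$ increases with $t$.

*First phase.* Call $t$ *early* if $2\le t\le R-3$ and $\mu_t<\sigma+1$. For an early $t$, put $\mu=\mu_{t-1}$ and $j=j_{t-2}$.

Apply Lemma 4 to the arm attaining $\mu_{t-1}$. The resulting arm $i'$ is critical at time $t$, so $g_{t-1}(i')^2<s$. There are at least $u_{t-1}(i')$ arms whose gap in $x^{t-1}$ is at most $g_{t-1}(i')$. Since $H^{\langle\mathbf m\rangle}(x^{t-1})\le1$, it follows that $u_{t-1}(i')<s$.

Thus $\tau_{t-1}(i')=1$, and Lines 6–7 give $\xi_{t-1}(i')\le\beta_{t-1}$. By Lemma 4(ii)–(iii), $i'$ is a witness of type $(\mu,j-0.01,j)$ at time $t$ with base $t-1$. There are three cases.

1. If $j_{t+1}>\mu/10$, then (5) gives $\mu_{t+3}\ge1.1\mu$.
2. If $1.5j<j_{t+1}\le\mu/10$, then $j_{t+1}\le\eta$, because $\mu<\sigma+1$ and $j_{t+1}\le1+\kappa$.
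3. If $j_{t+1}\le\min\{1.5j,\mu/10\}$, apply Lemma 6 twice with base $t-1$. Outcome (A) would force $j_{t+1}\ge2j-0.02$, which is impossible. Either other outcome gives type $(\mu,j-0.01,0.9\mu)$ at time $t+1$, and then type $(1.8\mu,0.8\mu,0.8\mu)$ at time $t+2$. Lemma 5 gives $\mu_{t+3}\ge1.8\mu$.

Consider $t=2,6,10,\dots$. Case 2 occurs $O(\log2\eta)$ times, since the $j_t$ are nondecreasing. The other cases multiply $\mu$ by at least $1.1$. So some $t=O(\log2\eta)$ either is not early, or is early, avoids Case 2 and has $\mu\ge10\eta$.

*Second phase, when this $t$ is not early.* If $t>R-3$, then (9) holds. Otherwise start (4) from the arm attaining $\mu_t\ge\sigma+1$. The numbers $y_r=\alpha_r-\sigma-0.01$ satisfy
$$y_{t+1}\ge y_t\ge0.99,\qquad y_{r+2}\ge y_{r+1}+y_r.$$
Since $y_R\le1+N$, we get (9).

*Second phase, when this $t$ is early.* Now $10\eta\le\mu<\sigma+1$, so $\eta=1+\kappa$. Every $j_r$ is therefore at most $\eta\le\mu/10$, and we are in Case 3. At time $t+2$ there is a witness of type
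$$(2\eta+A,\ \eta,\ \eta+B)\tag{10}$$
with $A=B=\eta$.

Apply Lemma 6 to any witness of type (10) with $A\ge B\ge1$. Outcome (A) would force some $j_r>\eta$, which is impossible. We have $\delta,v\ge\eta+A+0.99$, so both (B) and (C) give a witness of type (10) with $(A,B)$ replaced by $(A+B,A)$. Iterating up to time $R$ and using $a_R\le1+N$ proves (9). ∎

## 4 Lower Bounds

The next two theorems complement Theorems 1 and 7.

**Theorem 8.** *For every fixed $R$:*

*(a) if $s\le n^{1/F_{R+1}}$, then $\rho_R(k,s)=\Omega\big((ns^{F_R-1})^{1/(F_{R+2}-1)}\big)$;*

*(b) $\rho_3(k,s)=\Omega(\min\{n^{1/3},(nh)^{1/4}\})$;*

*(c) $\rho_R(\sqrt n,\sqrt n)=\Omega(n^{1/G_R})$.*

**Theorem 9.** *Let $\rho$ and $\Lambda$ be as in Theorem 7. If $\rho_R(k,s)\le\rho$, then*
$$R\ge\log_\varphi\log_\rho n+(2-\log_\varphi2)\Lambda-O(1).$$
*Here $2-\log_\varphi2>0.55$.*

Both follow from one construction. Many boundaries look alike at first, and each round reveals that a few of them are harder than they seemed. At these boundaries the arm just above the boundary falls, and a previously inconspicuous arm replaces it.

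**Lemma 10.** *Let $q>0$ and $t^\star\in\{0,\dots,R-1\}$. Take real numbers*
$$1=J_{-1}=J_0\le\dots\le J_R=k,\qquad1=U_0\le\dots\le U_R=s,$$
*and put $M_t=J_tU_t$. Suppose that*

- *(L1) $M_{t+1}\ge qM_tJ_{t-1}$ for $0\le t<R$;*
- *(L2) $J_{t+1}\ge qJ_{t-1}^2$ for $1\le t<t^\star$;*
- *(L3) $M_{t+1}\ge qJ_{t-1}^2U_{t-1}U_t$ for $t^\star<t<R$.*

*Then $\rho_R(k,s)\ge q/(2R)^{O(1)}$.*

*Proof.* Let $K=\lfloor k/2\rfloor$. Replace $J_t$ by $\min\{\lceil J_t\rceil,K\}$, replace $U_t$ by $\lceil U_t/(4R)\rceil$ for $t<R$, and replace $U_R$ by $s+1$. Each number changes by a factor $O(R)$, so the conditions survive after dividing $q$ by $(2R)^{O(1)}$. We work with these integers.

*Blocks.* All arms are Bernoulli. Block $\ell\le K$ fills clusters $2\ell-1$ and $2\ell$, and has offset $o_\ell=\frac34-\frac\ell{4K}$. It has $s-1$ padding arms of mean $o_\ell+\frac1{8K}$, and $s+1$ active arms of means $o_\ell+\zeta c_i$. Here $\zeta=1/(32n^2)$, and the *configuration* $c\in[-\sqrt n,\sqrt n]^{s+1}$ has a unique maximum $c_*$. If $k$ is odd, the last cluster has all means equal to $1/4$.

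The upper cluster of a block consists of its padding arms and its best active arm. Put $\mathcal H(c)=2\sum_{i:c_i<c_*}(c_*-c_i)^{-2}$. Any gap other than one between active arms of the same block is at least $1/(16K)$. Hence the instance complexity is at most
$$\zeta^{-2}\Big(1+\sum_{\text{blocks}}\mathcal H(c)\Big).$$

*Configurations.* We construct $c^R,\dots,c^0,c^{-1}$ so that $c^0$ and $c^{-1}$ have different best arms. Let $V_t(i)$ count the arms that agree with arm $i$ in all of $c^t,\dots,c^{R-1}$, with $V_R(i)=s+1$. We will ensure that
$$J_t\,\mathcal H(c^t)=O(R)\qquad(-1\le t\le R),\tag{11}$$
$$\sum_i\frac{J_{t-1}(c^t_i-c^{t-1}_i)^2}{J_{t+1}V_{t+1}(i)}=O(R/q)\qquad(0\le t<R).\tag{12}$$

Put $D_t=\sqrt{J_{t-1}U_t}$ for $1\le t<R$, and $D_R=\sqrt{M_R}$. One arm, the anchor, always has value 0. In $c^R$ all other arms have value $-D_R$.

If $s\le4R$, then $U_t=1$ for $t<R$. Give one fixed arm the value $\sqrt{M_t}$ in $c^t$ for $0\le t<R$, and the value $-1$ in $c^{-1}$. Keep the remaining arms at $-D_R$. Then (11) is immediate, and (12) follows from (L1).

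If $s>4R$, split the non-anchor arms into pools $P_1,\dots,P_R$ with $|P_t|=U_t$ for $t<R$. The pool $P_R$ is nonempty. Choose an arm $w_t\in P_t$ for each $t$. For $-1\le t<R$, define $c^t$ as follows.

- If $t\ge0$, the leader $w_{t+1}$ has value $\sqrt{M_t}$.
- The former leaders $w_r$, $r\ge t+2$, have value $-1$.
- Every other arm of $P_r$ has value $-D_r$ if $t\le t^\star$, and $-D_{\max\{r,t\}}$ if $t>t^\star$.

We check (11). The anchor and the former leaders contribute $O(R)$. A pool with $r\le t$ contributes at most $2J_tU_r/M_t\le2$. A pool with $r>t$ contributes at most $2J_tU_r/D_r^2\le2$.

For (12), three kinds of arms move between $c^t$ and $c^{t-1}$.

- The arm $w_{t+1}$ moves by at most $2\sqrt{M_t}$ and has $V_{t+1}\ge U_{t+1}$. By (L1) it contributes at most $4/q$.
- For $t\ge1$, the arm $w_t$ moves by at most $2D_t$. If $t<t^\star$, it has $V_{t+1}\ge U_t$, and we use (L2). Otherwise it has $V_{t+1}\ge U_{t+1}$, and we use (L1). Either way it contributes at most $4/q$.
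- If $t>t^\star$, the at most $RU_{t-1}$ arms of $P_1,\dots,P_{t-1}$ move by at most $D_t$ and have $V_{t+1}\ge U_{t+1}$. By (L3) they contribute at most $R/q$.

*Instances.* Let $t_\ell=\min\{t\ge-1:J_t\ge\ell\}$. Let $y^t$ assign the configuration $c^{\max\{t,t_\ell\}}$ to block $\ell$. Then $y^t$ and $y^{t-1}$ differ only in the first $J_{t-1}$ blocks.

Let $\pi$ permute the configurations among the blocks, and the active arms within each block, uniformly and independently. The offsets stay in place. By (11), the instances $\pi y^0$ and $\pi y^{-1}$ have complexity at most some $H=O(R^2\zeta^{-2})$. Their correct clusterings differ.

*Change of measure.* Fix an algorithm and give it $H$ and $T$. Let $Q_\pi$ be the law of its run when round $t+1$ draws rewards from $\pi y^t$, for each $t$.

The allocation of round $t+1$ depends on $\pi$ only through $\pi y^{t+1},\dots,\pi y^{R-1}$. Under the permutations fixing $y^{t+1},\dots,y^{R-1}$, a position $(\ell,i)$ with $\ell\le J_{t+1}$ has an orbit of size at least $J_{t+1}V_{t+1}(i)$. Averaged over $\pi$, all positions in an orbit receive equally many pulls. So in round $t+1$ this position receives at most $T/(J_{t+1}V_{t+1}(i))$ pulls in expectation.

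For $e\in\{0,-1\}$ we have, in each coordinate,
$$(y^t-y^e)^2\le R\sum_{r=0}^t(y^r-y^{r-1})^2.$$
Also, $J_tV_t(i)$ is nondecreasing in $t$. Writing $P_y$ for the law of the run on instance $y$, Lemma 12 and (12) give
$$\mathbb E_\pi\,\mathrm{KL}(Q_\pi\|P_{\pi y^e})=O(R^4\zeta^2T/q)=O\big(R^6T/(qH)\big).$$

Choose $\pi$ for which both divergences obey such a bound. Under $Q_\pi$, the output is wrong for one of the two instances with probability at least $1/2$. By Lemma 12, the error on that instance is at least $\frac14\exp(-O(R^6T/(qH)))$. The family of instances is finite and does not depend on $T$, so one of them satisfies this for infinitely many $T$. ∎

*Proof of Theorem 8.* In each part, let $q$ be the expression inside $\Omega(\cdot)$. We take $t^\star=R-1$ unless stated otherwise.

(a) The hypothesis says that $q\ge s$. Take $U_t=s$ for $t\ge1$, $J_1=q/s$, and $J_{t+1}=qJ_tJ_{t-1}$ for $t\ge1$. Then (L1) and (L2) hold, and $J_R=q^{F_{R+2}-1}s^{-F_R}=k$.

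(b) The case $s\le n^{1/3}$ is (a). If $k,s\ge n^{1/3}$, take
$$(J_0,\dots,J_3)=(1,1,q,k),\qquad(U_0,\dots,U_3)=(1,q,q,s).$$
If $k\le n^{1/3}$, then $q\ge k$ and $n=q^4/k$. Take $t^\star=1$ and
$$(J_0,\dots,J_3)=(1,1,k,k),\qquad(U_0,\dots,U_3)=(1,q,q^2/k,s).$$

(c) For $1\le t<R$ take
$$J_t=q^{2^{\lfloor t/2\rfloor}-1},\qquad U_t=q^{2^{\lceil t/2\rceil-1}},\qquad\text{so that }M_t=q^{G_t}.\tag{13}$$
Both $J_{R-1}$ and $U_{R-1}$ are at most $q^{G_R/2}=\sqrt n$. Conditions (L1) and (L2) hold with equality. ∎

*Proof of Theorem 9.* Let $q=\rho^2$, $G_0=0$ and $M_{-1}=1$. Let $t_1$ be the largest index with $q^{G_{t_1}}\le h$. Since $G_t+1=\Theta(2^{t/2})$, we have $t_1\ge2\Lambda-O(1)$.

Use (13) up to index $t_1$, and continue with $M_{t+1}=qM_tM_{t-1}$. If $k\le s$, keep $J_t$ constant after $t_1$. Otherwise keep $U_t$ constant.

Let $R_0\ge t_1$ be the last index with $M_{R_0}\le\max\{k,s\}$. Then $M_{R_0+1}>\sqrt n$, while
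$$\log_q(qM_{t_1+i})\le\varphi^{i+1}(1+G_{t_1})\le\varphi^{i+1}2^\Lambda.$$
Hence $R_0\ge\log_\varphi\log_\rho n+(2-\log_\varphi2)\Lambda-O(1)$.

We may assume $R_0\ge1$. Raise $J_{R_0}$ to $k$ and $U_{R_0}$ to $s$. Take $t^\star=\min\{t_1,R_0-1\}$ if $k\le s$, and $t^\star=R_0-1$ otherwise.

For $t<t_1$ the conditions of Lemma 10 hold by (13). For $t\ge t_1$, the recursion implies (L1) and (L3). When $U_t$ is constant it also gives $J_{t+1}\ge qJ_tM_{t-1}$, which implies (L2). Since $R_0=O(\log\log n)$, we conclude that
$$\rho_{R_0}(k,s)\ge\rho^2/(2R_0)^{O(1)}>\rho.$$
So more than $R_0$ rounds are needed. ∎

## 5 Conclusion

The price of batching in coarse ranking depends on the cluster sizes, and it is high when the clusters are both numerous and large. We determined it for three rounds and all equal sizes, for any fixed number of rounds and small clusters, and in the worst case over equal sizes for up to five rounds.

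Two questions remain. We have not determined the constant in front of $\Lambda$, and we do not claim that $n^{1/G_R}$ is tight for $R\ge6$. We also do not know whether unequal cluster sizes can cost more than equal ones when $R\ge4$.

## A Probability Tools

**Lemma 11.** *If $\bar X$ is the average of $L$ independent samples in $[0,1]$ with mean $\theta$, then $\mathbb E\exp(L(\bar X-\theta)^2)\le3$.*

Indeed, Hoeffding's inequality [8] gives $\Pr[L(\bar X-\theta)^2>y]\le2e^{-2y}$. The expectation is thus at most $1+\int_0^\infty2e^{-y}\,dy$.

**Lemma 12** (see [7, 14]). *Let $Q$ and $P$ be the laws of a run of one algorithm when arm $i$ in round $t$ is Bernoulli with mean $x_{t,i}$ and $\theta_i$ respectively, all means lying in $[1/4,3/4]$. If $L_{t,i}$ counts the pulls of arm $i$ in round $t$, then*
$$\mathrm{KL}(Q\|P)\le6\sum_{t,i}\mathbb E_Q[L_{t,i}](x_{t,i}-\theta_i)^2.$$
*Moreover, $Q(E)\ge1/2$ implies $P(E)\ge\frac14e^{-2\mathrm{KL}(Q\|P)}$ for every event $E$.*

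The first part follows from the chain rule and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. The second follows from data processing and $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$.

## B Missing Proofs

### B.1 Proof of Claim 2

We omit the index $t$ where it is clear. Every arm has a boundary with $\tau=1$, so $p(i)\ge\xi(i)$.

The boundaries from $i$ out to $b$ have cluster distances $1,\dots,\tau(i,b)$ from $i$, and value distances at most $g(i,b)$. Summing their terms in Line 8 gives $p(i)\ge\tau(i,b)^2/g(i,b)^2$.

Similarly, the $u=u(i,b)$ arms from $b$ out to $i$ have value distances at most $g(i,b)$ from $b$. Their cluster distances sum to $\sum_{v\le u}\lceil v/s\rceil\ge u\,\tau(i,b)/2$. This gives the lower bound on $\beta(b)$.

Next we show that
$$\sum_{i,b}\tau(i,b)/g(i,b)^2=O(\log k).\tag{14}$$
Pairs with $\tau=1$ contribute at most $2H^{\langle\mathbf m\rangle}(x)\le2$.

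For a cluster $C$ other than the first and last, let $\ell_C$ be the distance between its two neighboring clusters, and let $H_C=\sum_{i\in C}\Delta_i(x)^{-2}$. Each gap in $C$ is at most $\ell_C/2$, so $4s/\ell_C^2\le H_C$.

If $\tau=\tau(i,b)\ge2$, then $\tau-1$ whole clusters lie between the cluster of $i$ and $b$, and their lengths $\ell_C$ sum to at most $2g(i,b)$. By convexity,
$$g(i,b)^{-2}\le\frac4{(\tau-1)^3}\sum_C\ell_C^{-2}\le\frac1{s(\tau-1)^3}\sum_CH_C,$$
where the sums run over these clusters. For a given $\tau$, each $C$ appears for at most $2s(\tau-1)$ pairs $(i,b)$. All pairs with this $\tau$ therefore contribute at most $2\tau/(\tau-1)^2$. This proves (14).

By (1) and a harmonic sum, the second terms in Line 6 also total $O(\log k)$. Thus $\sum_b\beta_t(b)=O(R\log k)$, and another harmonic sum gives $\sum_ip_t(i)\le W=O(R\log^2(2n))$. Finally, $\beta_t(b)\le p_t(i)\le W$ for an arm with $u_t(i,b)=1$. ∎

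### B.2 Proof of Claim 3

LRank makes at most $R(T'W+n)\le T$ pulls. Let $\bar\theta=\sqrt H\theta$. Given the past, the averages of a round are independent. Lemma 11 and Markov's inequality therefore give
$$\Pr\Big[\sum_ip_t(i)(\bar\theta_i-\hat\theta^t_i)^2>\tfrac1{4q}\Big]\le3^ne^{-T'/(4qH)}.$$
Suppose that this event occurs in none of the executed rounds. If $H^{\langle\mathbf m\rangle}(\theta)\le H$, then $\bar\theta$ is always a candidate in Line 4, so the run does not abort.

For any $H$, a run that does not abort has $q\,p_1(i)(x_i^0-\bar\theta_i)^2\le1$ for all $i$. Safety then gives $|x^0_i-\bar\theta_i|<\Delta_i(x^0)/2$. Any two arms in different clusters of $x^0$ are thus ordered in the same way by $\theta$, and the output is correct. ∎

### B.3 Removing the Knowledge of $H$

We use the familiar device of trying guesses in parallel and accepting the most demanding one that succeeds (compare [2]). For $\ell=1,2,\dots$, run LRank with $H=2^\ell$ and budget $\lfloor T/(2\ell^2)\rfloor$, as long as this budget is at least $2Rn$. The copies share the same $R$ rounds. Return the output of the first copy that does not abort.

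Let $\ell^*=\lceil\log H^{\langle\mathbf m\rangle}(\theta)\rceil$. Outside the exceptional events of Claim 3 for the copies $\ell\le\ell^*$, copy $\ell^*$ does not abort, and none of these copies returns a wrong answer. The error exponent is therefore
$$\Omega\Big(\frac1{RWq\,H^{\langle\mathbf m\rangle}(\theta)\log^2H^{\langle\mathbf m\rangle}(\theta)}\Big).$$
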